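\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On the recovery of the temperature and of the magnetic field from the Parisi function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Sherrington-Kirkpatrick model in a uniform or random magnetic field, and ask what the Parisi function $q(x)$ records of the external parameters. According to the Parisi-Toulouse hypotheses, its rising part ignores the field and is merely rescaled by the temperature. We prove that whenever $q(x)$ rises continuously to a top plateau, it determines both the temperature and the whole distribution of the absolute value of the field. The condition is known to hold throughout the spin glass phase in a uniform field, and we show that it persists for nearby field distributions. The temperature is read from the Taylor series of the inverse function $x(q)$ at the breakpoint. This series diverges, and we obtain its exact large-order behavior. As a consequence, the Parisi-Toulouse scaling fails on every arc of the rising part of $q(x)$, for every pair of distinct points of the uniform-field spin glass phase.
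\end{abstract}

The order parameter of a mean-field ferromagnet is one number, and it says little about the conditions that produced it: a change of field can be undone by a change of temperature. The same is true of a spin glass as long as replica symmetry holds. Below the Almeida-Thouless (AT) line \cite{AT}, however, the order parameter of the Sherrington-Kirkpatrick (SK) model is a function $q(x)$ \cite{Parisi,MPV}. It starts from a value $q_0$, rises, and reaches a plateau of height $q_{EA}$ at the breakpoint $x_1$. A function has room for much more information than a number, and one may wonder whether this room is used.

The classical picture suggests that it is not. The Parisi-Toulouse (PaT) hypotheses \cite{PAT,VTG} assert that the rising part of the function obeys
\begin{equation}\label{pat}
q(x,T,H)=q(x,T)=q_u(x/T)
\end{equation}
with a single function $q_u$. For the continuous solutions of spherical models this is exact \cite{Nieu}. For the SK model, Crisanti, Rizzo and Temesv\'ari \cite{CRT} found by series expansions that the field independence is violated, but only at order $H^{10/3}$. A term of this order in the free energy has now been established at all $0<T<1$ \cite{Pei}. The shape of $q(x)$ is also under rigorous control. Auffinger and Chen proved uniqueness, and smoothness of $x(q)$ on intervals of the support \cite{AC1,AC2}. Lopatto proved that the support is an interval in any uniform field \cite{Lop0,LopH}, and in that case $x(q)$ is known to give the limiting distribution of the overlap (of its absolute value at $H=0$) \cite{AL}. All these works go from the external parameters to $q(x)$. We have not found the opposite direction discussed.

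In this work we ask whether $q(x)$ determines the temperature and the field. We let the field vary from site to site, so that the unknown is a whole probability distribution. This also covers the possibility that some well-chosen inhomogeneous field might restore (\ref{pat}). We use the hierarchy of identities obtained by differentiating the self-consistency equation \cite{Sommers,CR}. Crisanti and Rizzo \cite{CR} studied it at $x=0$, and they also proposed the complex singularities of $\log\cosh y$ as the source of the divergent series of the theory. Here the hierarchy is studied to all orders at $x=x_1$.

The Hamiltonian is $-\sum_{i<j}J_{ij}S_iS_j-\sum_iH_iS_i$, with $S_i=\pm1$, independent centered Gaussian couplings of variance $1/N$, and independent identically distributed fields. The signs of the $H_i$ can be gauged away. Thus a \emph{system} is a pair $(T,\nu)$, where $T=1/\beta>0$ and $\nu$ is the law of $|H_i|$, assumed to have a finite mean. A uniform field $H\ge0$ corresponds to $\nu=\delta_H$. We regard the inverse $x(q)$ of the Parisi function as a distribution function on $[0,1]$, and put
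\[
t=\beta^2q,\qquad a(t)=x(q),\qquad h=\pm\beta|H_i|,
\]
with an independent fair sign. Primes will denote $y$-derivatives and dots $t$-derivatives. The equations of the theory \cite{Parisi,SD} are
\begin{align}
\dot u&=-\tfrac12\,(u''+a\,u'^2), & u(\beta^2,y)&=\log\cosh y,\label{equ}\\
\dot P&=\tfrac12P''-a\,(u'P)', & P(0,\cdot)&=\text{law of }h,\label{eqP}
\end{align}
and $a$ is the unique minimizer \cite{Tal,AC1} of
\begin{equation}\label{func}
\E\,u(0,h)-\frac{T^2}{2}\int_0^{\beta^2}t\,a(t)\,dt .
\end{equation}
The smallest and largest points of the support of $dx$ are $q_0$ and $q_{EA}$. We set $t_0=\beta^2q_0$, $t_1=\beta^2q_{EA}$ and $x_1=x(q_{EA}-)$. The even function $P(t_1,y)$ is the distribution of the cavity field in units of $T$. The local magnetization is $m=\tanh y$, and a bar denotes the average over $P(t_1,y)$.

We call a system \emph{regular} if $x(q)$ is strictly increasing on some interval $(q_{EA}-\epsilon,q_{EA})$ and $x_1<1$. In other words, $q(x)$ rises continuously to a top plateau. By the \emph{spin glass phase} we mean the set of uniform systems $(T,H)$ with $q_0<q_{EA}$, which is the region below the AT line \cite{Ton,LopAT}. All its points are regular \cite{Lop0,LopH}. The regular systems in fact contain an infinite-dimensional neighborhood of each of them.

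\begin{proposition}
Let $(T,H)$ be in the spin glass phase, $H=0$ included. Then $(T,\nu)$ is regular for every $\nu$ close enough to $\delta_H$ in the weak topology.
\end{proposition}

Our results are the following.

\begin{theorem}\label{th1}
For a regular system, the left derivatives of $x(q)$ at $q_{EA}$ satisfy, as $n\to\infty$,
\begin{equation}\label{large}
x^{(n)}(q_{EA})=\frac{2\pi\,P(t_1,0)}{\Gamma(1-x_1)^2\;\overline{(1-m^2)^3}}\;
\frac{\Gamma(2n+5-2x_1)}{\pi^{2n+5-2x_1}\,T^{2n}}\;\bigl(1+o(1)\bigr).
\end{equation}
In particular the Taylor series at $q_{EA}$ diverges, and
\begin{equation}\label{thermo}
T=\lim_{n\to\infty}\frac{2n}{\pi}\sqrt{\frac{x^{(n)}(q_{EA})}{x^{(n+1)}(q_{EA})}}\;.
\end{equation}
\end{theorem}

\begin{theorem}\label{th2}
Let $(T,\nu)$ be regular and let $(\tilde T,\tilde\nu)$ be any system.
\begin{itemize}
\item[(a)] If $\tilde x=x$ on $(q_{EA}-\epsilon,1]$ for some $\epsilon>0$, then $\tilde T=T$ and $\tilde P(t_1,\cdot)=P(t_1,\cdot)$.
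\item[(b)] If $\tilde x=x$ on $[0,1]$, then $(\tilde T,\tilde\nu)=(T,\nu)$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th3}
Let $(T,H)$ be in the spin glass phase.
\begin{itemize}
\item[(a)] If any system $(\tilde T,\tilde\nu)$ has $\tilde x=x$ on $(q_{EA}-\epsilon,1]$ for some $\epsilon>0$, then $\tilde T=T$ and $\tilde\nu=\delta_H$.
\item[(b)] If $(\tilde T,\tilde H)$ is a different point of the spin glass phase and $c>0$, then $x-c\,\tilde x$ has only isolated zeros in $(q_0,q_{EA})\cap(\tilde q_0,\tilde q_{EA})$.
\end{itemize}
\end{theorem}

Before the proofs we list what these statements say about the PaT picture.

\begin{itemize}
\item $q(x,T,H)=q(x,T)$. By Theorem \ref{th3}(b) with $c=1$, this holds on no arc of the rising part, for any two different fields in the spin glass phase. By Theorem \ref{th3}(a), an inhomogeneous field does not help: no $\nu\ne\delta_0$ produces $q(x)=\max\{q_0,q(x,T,0)\}$ with $q_0<q_{EA}$.

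\item $q(x,T)=q_u(x/T)$. By Theorem \ref{th3}(b) with $c=T/\tilde T$, this holds on no such arc for any two different temperatures, even if the uniform field is readjusted.

\item On the AT line, ref.\ \cite{CRT} expresses $x_1$ through the moment $\overline{m^6}$. The proof of Theorem \ref{th2} shows that this relation is one row of a triangular system that can always be inverted in a regular system. Given $T$, the height $q_{EA}$ fixes $\overline{m^2}$ and $\overline{m^4}$, the breakpoint then fixes $\overline{m^6}$, and each further derivative of $x(q)$ fixes one more even moment.

\item The minimum of (\ref{func}) is concave in $\nu$, being an infimum of affine functions. The concavity inequality is strict whenever a regular $\nu$ is written as a mixture of two different laws. Indeed, equality would make the minimizer for $\nu$ a minimizer for both laws, against Theorem \ref{th2}(b).

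\item Some hypothesis is needed, since a replica symmetric $q(x)$ is a single number. We make no claim about other non-regular systems, or about the stability of the reconstruction. When neither field is uniform, we use the whole of $q(x)$ to identify $\nu$.
\end{itemize}

We now collect the standard facts needed in the proofs. They are found in \cite{AC1,AC2,JT} and, in the present normalization, in \cite[Lemmas 2.1, 2.2, 3.1]{LopH}. They pass to random $h$ by averaging. The function $u$ is even in $y$, with $u'\to\pm1$ as $y\to\pm\infty$ and $0<u''\le C\sech^2y$. The derivatives $u_j=\partial_y^ju$, $j\ge1$, are bounded, and depend continuously in the uniform norm on $a\in L^1$. Write $\av{f}=\int Pf\,dy$. For a polynomial $f(u_1,u_2,\dots)$ one has, in integrated form,
\begin{equation}\label{hier}
\frac{d}{dt}\av f=\av{(L_0+aL_1)f},
\end{equation}
\[
L_0=\frac12\sum_{i,j}u_{i+1}u_{j+1}\frac{\partial^2}{\partial u_i\partial u_j},\qquad
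L_1=-\frac12\sum_j\sum_{k=1}^{j-1}\binom jk u_{k+1}u_{j-k+1}\frac{\partial}{\partial u_j}.
\]
Let $Q(t)=\av{u_1^2}$. The support of $da$ consists of global minima of
\[
\cV(t)=\int_t^{\beta^2}\bigl(Q(t')-T^2t'\bigr)\,dt'.
\]
The point $\beta^2$ is never such a minimum, and neither is $0$ if $\nu\ne\delta_0$. At a positive minimum, $Q=T^2t$ and $\dot Q\le T^2$. Inside an interval of the support we may differentiate $Q=T^2t$ twice, which gives
\begin{equation}\label{ratio}
2a\,\av{u_2^3}=\av{u_3^2}.
\end{equation}
By (\ref{hier}), (\ref{ratio}) and induction, $a$ is smooth on such an interval, with one-sided derivatives of all orders at its ends. In particular a regular system has $x_1>0$.

We add a constant to $u$ so that $u(t_1,y)=\log\cosh y$. The density $P$ is that of the diffusion with drift $au'$ started at $h$. By Girsanov's and It\^o's formulas, the weight of a path $Y$ relative to Brownian motion is $\exp\int a\,du(t,Y_t)$. Integrating by parts,
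\begin{equation}\label{bridge}
P(t,y)=\E\Bigl[g_t(y-h)\exp\int_{[0,t)}\bigl\{u(t,y)-u\bigl(t',h+\tfrac{t'}{t}(y-h)+Z_{t'}\bigr)\bigr\}\,da(t')\Bigr],
\end{equation}
where $g_t$ is the centered Gaussian density of variance $t$ and $Z$ is a Brownian bridge from $0$ to $0$ on $[0,t]$. The exponent is at most $|y-h|+\sup|Z|+C$. Hence $P>0$ and, uniformly for $t$ away from $0$, each $y$-derivative of $P$ (including $P$ itself) is bounded by a multiple of
\[
\omega(y)=\E\,e^{-|y-h|}.
\]
This function is bounded and integrable, and $\log\omega$ is Lipschitz.

\medskip
We begin with Theorem \ref{th1}. The mechanism is that $\log\cosh y$ has singularities at $\pm i\pi/2$, and the high orders of $\av{u_3^2}$ are dominated by the product of one contribution from each. The work lies in showing that the nonlinear terms, and the feedback of $a$ on itself, are smaller. We put $\kappa=x_1\in(0,1)$ and $b=\pi/2$. In the strip $S=\{y=r+iz:|z|<b\}$ we write
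\[
\zeta_\pm=b\pm iy,\qquad \xi=\re\zeta_+=b-z,\qquad\eta=\re\zeta_-=b+z .
\]

\begin{lemma}\label{strip}
For a regular system, $\rho_0(y)=P(t_1,y)\cosh^{-\kappa}y$ extends holomorphically to $S$, with $|\rho_0(y)|\le Ce^{-\kappa|r|}\omega(r)$.
\end{lemma}

\begin{proof}
We claim that $u(t,\cdot)$ is holomorphic in $S$ for $t\le t_1$, with $|\im u|<\pi/2$ and
\[
|e^{u(t,y)}|\le e^{u(t,r)},\qquad \re e^{u(t,y)}\ge e^{u(t,r)}\cos z .
\]
This is true at $t_1$. On an interval where $a=c\in(0,1]$, the function $e^{cu}$ is a Gaussian average of real translates of its value at the later end. The sector $|\arg w|<c\pi/2$ is convex, and $(\re w^{1/c})^c$ is concave on it. Indeed this function is homogeneous of degree one, and its angular part $f(\varphi)=\cos^c(\varphi/c)$ obeys $f+f_{\varphi\varphi}=(1-1/c)\cos^{c-2}(\varphi/c)\le0$. Jensen's inequality gives the claim for positive step functions $a$, and Vitali's theorem gives it in general.

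Thus $\re u(t,y)\ge u(t,r)+\log\cos z$. Inserting this in (\ref{bridge}), we obtain the extension and the bound
\[
|\rho_0(y)|\le\rho_0(r)\exp\Bigl(\frac{b^2}{2t_1}-\int_{[0,t_1)}\log\cos\frac{bt'}{t_1}\,da(t')\Bigr).
\]
The integral is finite because $\dot a$ is bounded just below $t_1$.
\end{proof}

From now on we use formal power series in $s=t_1-t$, and $f_n$ denotes the coefficient of $s^n$ in $f$. Let $A=\sum_{l\ge1}a_ls^l$ be the Taylor series of $a(t_1-s)-\kappa$. With $\psi=e^{\kappa u}$ and $\rho=P/\psi$, eqs.\ (\ref{equ}) and (\ref{eqP}) become
\begin{equation}\label{formal}
\partial_s\psi=\frac12\psi''+\frac{A}{2\kappa}\frac{\psi'^2}{\psi},\qquad
\partial_s\rho=-\frac12\rho''+\frac A\kappa\Bigl[\frac{(\psi'\rho)'}{\psi}-\frac{\psi'^2\rho}{2\psi^2}\Bigr].
\end{equation}
Starting from $\psi_0=\cosh^\kappa y$ and $\rho_0$, these equations define series with coefficients holomorphic in $S$. The coefficients $\psi_n,\rho_n$ involve only $a_1,\dots,a_{n-1}$. On the real axis, the coefficients of $u_j$ are polynomials in $\tanh y$, and those of $\psi\rho$ are $O(\omega)$ with all their derivatives. Integration by parts shows that the formal averages $\int\psi\rho f\,dy$ satisfy (\ref{hier}). By induction on the order they are the Taylor series of the true averages. Hence (\ref{ratio}) gives
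\begin{equation}\label{ND}
2(\kappa+A)\,\cD=\cN,\qquad \cD=\int\psi\rho\,u_2^3\,dy,\qquad\cN=\int\psi\rho\,u_3^2\,dy .
\end{equation}

To estimate these series we share each order among the upper singularity, the lower singularity, and $A$. For $R\ge1$ let
\[
B_j(R)=\prod_{i=1}^j\max(1,R/\sqrt i).
\]
This sequence is nondecreasing and bounded, with $B_0=1$, $B_1=R$ and $B_iB_{j-i}\le\binom ji^{1/2}B_j$. Since $\binom ji\ge2^{\min(i,j-i)}$, every sequence $c_j=j!\,c^j(j+1)^pB_j(R)$ with $c>0$ satisfies
\begin{equation}\label{conv}
\sum_{i=0}^jc_ic_{j-i}\le Cc_j,
\end{equation}
where $C$ depends only on $p$. Take two parameters $R,R'\ge1$, write $B_j=B_j(R)$, and set
\[
W_p(j)=2^jj!\,(j+1)^{p-1-\kappa},\qquad v_l=l!\,b^{-2l}(l+1)^{7/2-2\kappa},\qquad V_l=v_lB_l(R').
\]
Let $w(r)>0$ have a Lipschitz logarithm. We say that $f\in\cA^p_\gamma[w]$ if each coefficient can be split as $f_n=\sum_{j+k+l=n}f_{jkl}$, with pieces holomorphic in $S$, with $f_{00l}=0$ for $l\ge1$, and with
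\begin{equation}\label{class}
|f_{jkl}(y)|\le M\,w(r)\,W_p(j)W_p(k)\,B_jB_k\,V_l\;\xi^{-2j-\gamma}\eta^{-2k-\gamma}.
\end{equation}
The norm $\|f\|$ is the infimum of such $M$. The classes increase with $p$ and with $\gamma$. We also put
\begin{equation}\label{eps}
\varepsilon_n=\sum_{i=1}^ni^{-1/2}v_iV_{n-i}\le Cn^{-1/2}v_nB_{n-1}(R').
\end{equation}
For the inequality, use (\ref{conv}) when $i\ge n/2$, and $\sum_{1\le i<n/2}v_iv_{n-i}\le Cv_n/n$ otherwise.

\begin{lemma}\label{calc}
The following hold with constants independent of $R'$, and in (i)--(iii) also of $R$.
\begin{itemize}
\item[(i)] Multiplication is bounded from $\cA^p_\gamma[w]\times\cA^p_{\tilde\gamma}[\tilde w]$ to $\cA^p_{\gamma+\tilde\gamma}[w\tilde w]$.
\item[(ii)] The derivative $\partial_y$ is bounded from $\cA^p_\gamma[w]$ to $\cA^{p+1}_{\gamma+1}[w]$.
\item[(iii)] Suppose that
\begin{equation}\label{hyp}
|a_l|\le\delta\,l\,V_{l-1}\qquad(l\ge2).
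\end{equation}
Let $\cS_\pm f$ be the solution of $\partial_s\chi=\pm\frac12\chi''+Af$ with $\chi_0=0$. If $\gamma\ge-1$ and $p\ge\gamma+\kappa$, then $\cS_\pm$ maps $\cA^{p+1}_{\gamma+2}[w]$ to $\cA^p_\gamma[w]$ with norm at most $C(|a_1|/R+\delta)$. The image can be split using only pieces with $j,k\ge1$.
\item[(iv)] If $f\in\cA^2_\gamma[\omega]$, then $|\int f_n\,dy|\le C\|f\|\,\varepsilon_n$ for $n\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is (\ref{conv}) applied to each index. For (ii), use Cauchy's estimate on a disc of radius $\min(\xi,\eta)/[2(j+k+1)]$. A derivative then costs at most a factor $C(j+k+1)/(\xi\eta)$.

For (iii) we need a finer estimate. Suppose that $g$ is holomorphic in $S$ and $|g|\le w\,\xi^{-J}\eta^{-K}$, with $J,K\ge0$. Then for $N\ge1$ we can write $g^{(N)}=g_++g_-$, with $g_\pm$ holomorphic,
\begin{equation}\label{hardy}
|g_+|\le C\,\frac{\Gamma(J+N+\frac12)}{\Gamma(J+\frac12)}\;w\,\xi^{-J-N}\eta^{-K},
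\end{equation}
and the symmetric bound for $g_-$. Here $C$ depends only on $w$. To see this, take the Cauchy integral $\frac{N!}{2\pi i}\oint g(y+v)v^{-N-1}dv$ over a rectangle with sides $\re v=\pm2\pi$, and cut the contour at $v=\pm2\pi$. The upper half defines $g_+$, and does not depend on its height $d\in(0,\xi)$. On that half, $|g|\le Cw(\xi-d)^{-J}\eta^{-K}$ and $\int|v|^{-N-1}|dv|\le CN^{-1/2}d^{-N}$. Choose $d=N\xi/(J+N)$, as a limit if $J=0$. Then (\ref{hardy}) follows from $(J/e)^J\asymp\Gamma(J+\frac12)$.

Now let $\|f\|<1$. By (\ref{conv}) and (\ref{hyp}), $Af=\sum s^{j+k+l+1}g_{jkl}$ with
\[
|g_{jkl}|\le C\bigl(|a_1|+\delta(l+1)\bigr)\,w\,W_p(j+1)W_p(k+1)B_jB_kV_l\;\xi^{-2(j+1)-\gamma}\eta^{-2(k+1)-\gamma}.
\]
Put $i=j+1$. The response to one such term is
\[
\sum_{N\ge0}\frac{(i+k+l)!}{(i+N+k+l+1)!}\,s^{i+N+k+l+1}\,(\pm\tfrac12\partial_y^2)^Ng_{jkl}.
\]
Split each derivative by (\ref{hardy}), counting the term $N=0$ as a plus part. Give the plus part the label $(j',k+1,l)$, where $j'=i+N$. Stirling's formula and $p\ge\gamma+\kappa$ give
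\[
2^{-N}\frac{\Gamma(2j'+\gamma+\frac12)}{\Gamma(2i+\gamma+\frac12)}\le C\,\frac{j'!\,W_p(j')}{i!\,W_p(i)} .
\]
The sum of the plus parts with this label therefore obeys (\ref{class}) with $M$ at most
\[
C\bigl(|a_1|+\delta(l+1)\bigr)\frac{B_k}{B_{k+1}}\sum_{i=0}^{j'}\frac{(i+k+l)!\;j'!}{(j'+k+l+1)!\;i!}
=C\,\frac{|a_1|+\delta(l+1)}{k+l+1}\,\frac{B_k}{B_{k+1}} .
\]
Since $B_k/B_{k+1}=\min(1,\sqrt{k+1}/R)$, this is at most $C(|a_1|/R+\delta)$. The minus parts are treated symmetrically.

For (iv), consider a piece with $j+k=i\ge1$, and shift its integral to the line $\xi=\pi(j+1)/(i+2)$, $\eta=\pi(k+1)/(i+2)$. On this line
\[
\xi^{-2j}\eta^{-2k}\asymp\pi^{-2i}\binom ij^2\frac{(j+1)(k+1)}{i+1}.
\]
As $B_jB_k$ is bounded, the pieces with given $i$ and $l$ contribute at most
\[
C\|f\|V_l\,i!\,b^{-2i}\,i^{2\gamma-1}\sum_{j+k=i}2^{-i}\binom ij\bigl[(j+1)(k+1)\bigr]^{2-\kappa-\gamma}
\le C\|f\|V_l\,i!\,b^{-2i}\,i^{3-2\kappa}.
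\]
This is at most $C\|f\|V_l\,i^{-1/2}v_i$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
We first study $\Psi=\sum_js^j\psi_0^{(2j)}/(2^jj!)$, which solves the equation for $\psi$ when $A=0$. For $c>0$ the Fourier transform of $\sech^cy$ is $2^{c-1}\Gamma(\frac{c+i\lambda}2)\Gamma(\frac{c-i\lambda}2)/\Gamma(c)$. Continue the inversion formula to $c=-\kappa$. Two poles cross the real axis, and we obtain
\begin{equation}\label{three}
\psi_0^{(N)}=2^{1-\kappa}(\cosh\kappa y)^{(N)}+\phi_N^++\phi_N^-,\qquad
\phi_N^\pm=\frac{(\mp i)^N}{\Gamma(-\kappa)}\int_0^\infty\lambda^{N-1-\kappa}\sigma(\lambda)\,e^{-\lambda\zeta_\pm}d\lambda,
\end{equation}
where
\[
\sigma(\lambda)=\frac1{2\pi}\Bigl(\frac\lambda2\Bigr)^{1+\kappa}e^{b\lambda}\,\Gamma\Bigl(\frac{-\kappa+i\lambda}2\Bigr)\Gamma\Bigl(\frac{-\kappa-i\lambda}2\Bigr).
\]
By Stirling's formula, $\sigma$ is bounded in $|\arg\lambda|\le\pi/4$ and tends to $1$ at infinity. Rotating the ray of integration gives, for $N\ge1$,
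\begin{equation}\label{leg}
|\phi_N^\pm|\le C\,\Gamma(N-\kappa)\,d_\pm^{\,\kappa-N},\qquad d_\pm=\max_{|\varphi|\le\pi/4}\re(e^{i\varphi}\zeta_\pm).
\end{equation}
Here $d_+=|\zeta_+|$ for $|r|\le\xi$, and $d_+=(\xi+|r|)/\sqrt2$ otherwise. In particular $d_+\ge\max(\xi,|\zeta_+|/\sqrt2)$, and likewise for $d_-$.

In the $j$th coefficient of $\Psi$, or of a derivative of $\Psi$, label the $\phi^-$ term $(0,j,0)$ and the other two terms $(j,0,0)$. Then (\ref{leg}) gives
\[
\Psi\in\cA^0_0[e^{\kappa|r|}],\qquad\Psi'\in\cA^1_{1-\kappa}[e^{\kappa|r|}],\qquad G:=\Psi'''\in\cA^3_3[e^{\kappa|r|}].
\]
Moreover $\int d_+^{-J}dr\le CJ^{-1/2}\xi^{1-J}$ for $J\ge2$, and $\Gamma(2j+3-\kappa)/(2^jj!)\asymp(j+1)^{1/2}W_2(j)$. Hence, on each horizontal line,
\begin{equation}\label{L1}
\int|G_{j00}|\,e^{-\kappa|r|}\omega(r)\,dr\le CW_2(j)\,\xi^{-2j-3}\eta^{-3},
\end{equation}
and symmetrically for $G_{0j0}$.

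We also need
\begin{equation}\label{small}
\|\Psi/\psi_0-1\|\le C/R\quad\text{in }\cA^1_0[1].
\end{equation}
Let $\ell_\pm=\min(1,|\zeta_\pm|)$, so that $|\psi_0|^{-1}\le Ce^{-\kappa|r|}(\ell_+\ell_-)^{-\kappa}$. For $j\ge1$, eq.\ (\ref{leg}) gives
\[
|\Psi_{j00}/\psi_0|\le CW_0(j)\,\xi^{2-2j}\,\ell_+^{-2}\ell_-^{-\kappa}.
\]
The function $\theta=[3\zeta_+/(2\zeta_++2b)]^2$ satisfies $|\theta|\le C\ell_+^2$ and $|1-\theta|\le C\ell_-$. Label $(1-\theta)\Psi_{j00}/\psi_0$ by $(j,0,0)$ and $\theta\Psi_{j00}/\psi_0$ by $(j-1,1,0)$, and treat $\Psi_{0j0}$ symmetrically. We have $W_0(j)\le CW_1(j-1)$, and each of these labels carries a factor at least $R$ in (\ref{class}). This proves (\ref{small}).

We next solve (\ref{formal}) for any series $A$ that has the given $a_1$ and satisfies (\ref{hyp}). Write $\psi=\Psi+\chi$, so that $\chi=\cS_+[\psi'^2/(2\kappa\psi)]$. Let $\chi$ range over a small fixed ball about $0$ in $\cA^0_{-\kappa}[e^{\kappa|r|}]$, and let $R$ be large. By (\ref{small}), $\psi/\psi_0-1$ is small in $\cA^1_0[1]$. The geometric series then bounds $1/\psi$ in $\cA^1_\kappa[e^{-\kappa|r|}]$. Also $\psi'$ is bounded in $\cA^1_{1-\kappa}[e^{\kappa|r|}]$, so $\psi'^2/\psi$ is bounded in $\cA^1_{2-\kappa}[e^{\kappa|r|}]$. By Lemma \ref{calc}(iii), the ball is mapped into itself if $1/R$ and $\delta$ are small. Iteration from $\chi=0$ fixes each coefficient after finitely many steps, so the formal solution lies in the ball.

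The same argument bounds $\rho$ in $\cA^1_0[e^{-\kappa|r|}\omega]$. Its free part $\sum_j(-s/2)^j\rho_0^{(2j)}/j!$ is in this class by Lemma \ref{strip} and (\ref{hardy}) with $J=K=0$. The bracket in (\ref{formal}) is a bounded linear map from this class to $\cA^2_2[e^{-\kappa|r|}\omega]$, and $\cS_-$ maps back with small norm.

We now fix $R$ and $\delta$. Constants may depend on them, but not on $R'$. The index $\gamma$ takes finitely many values in what follows, and we omit it. The weights $w$ multiply as in Lemma \ref{calc}(i).

Two relabelings will be used. First, $\chi'''\in\cA^2$. Its pieces have $j,k\ge1$ and carry the coefficient $C(j+k)^3W_0(j)W_0(k)$. If $j\ge k$ this is at most $CW_2(j+1)W_2(k-1)$, so we relabel the piece as $(j+1,k-1,l)$ and raise $\gamma$ by $2$. The case $j<k$ is symmetric.

Second, let $F=\rho/\psi\in\cA^1$. Then $(F-F_0)G\in\cA^2$. To see this, write the product as $[(F-F_0)/s]\cdot[sG]$. In the first factor lower a nonzero index $j$ or $k$ by one, using $W_1(j)\le CW_2(j-1)$. In the second raise the index by one, using $W_3(j)\le CW_2(j+1)$. Both factors then obey (\ref{class}) with $p=2$. The second has no piece with $j=k=0$, and therefore neither has the product.

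We have $\kappa u_2=\psi''/\psi-\psi'^2/\psi^2\in\cA^2$ and
\[
\kappa u_3=\frac{G}{\psi}+\Bigl(\frac{\chi'''}{\psi}-\frac{3\psi''\psi'}{\psi^2}+\frac{2\psi'^3}{\psi^3}\Bigr),
\]
where the parenthesis is in $\cA^2$. It follows that $\psi\rho u_2^3\in\cA^2[\omega]$ and
\[
\kappa^2\psi\rho\,u_3^2=F_0G^2+Gf+g,\qquad f\in\cA^2[e^{-\kappa|r|}\omega],\quad g\in\cA^2[\omega].
\]
The proof of Lemma \ref{calc}(iv) uses only the integrals of the absolute values of the pieces along horizontal lines. By (\ref{L1}) and (\ref{conv}) it therefore applies to $Gf$ as well. Hence, for $n\ge1$,
\begin{equation}\label{reduce}
\cD_n=O(\varepsilon_n),\qquad\kappa^2\cN_n=M_n+O(\varepsilon_n),\qquad
M_n=\frac1{2^nn!}\sum_{j=0}^n\binom nj\int F_0\,\psi_0^{(2j+3)}\psi_0^{(2n-2j+3)}dy .
\end{equation}

The number $M_n$ does not depend on $A$, and we evaluate it by inserting (\ref{three}). For products with no factor $\phi^-$, shift the integral to the line $\xi=3b/2$. Their total is at most a power of $n$ times $2^nn!(3b/2)^{-2n}=n!\,b^{-2n}(8/9)^n$, which is $o(v_n)$. Products with no factor $\phi^+$ are handled symmetrically. The products $\phi^+\phi^-$ give
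\[
\frac{2(-1)^n}{2^nn!\,\Gamma(-\kappa)^2}\int_0^\infty\!\!\int_0^\infty(\lambda_1^2+\lambda_2^2)^n(\lambda_1\lambda_2)^{2-\kappa}e^{-b(\lambda_1+\lambda_2)}\sigma(\lambda_1)\sigma(\lambda_2)\,\hat F_0(\lambda_1-\lambda_2)\,d\lambda_1d\lambda_2,
\]
where $\hat F_0(\mu)=\int F_0e^{-i\mu y}dy=O(e^{-3b|\mu|/4})$ by Lemma \ref{strip}. Put $\mu=\lambda_1-\lambda_2$, $K=\lambda_1+\lambda_2$ and $\Lambda=\sqrt{K^2+\mu^2}$. The expression becomes
\[
\frac{(-1)^n}{n!\,\Gamma(-\kappa)^2}\int_0^\infty\Bigl(\frac\Lambda2\Bigr)^{2n+4-2\kappa}e^{-b\Lambda}\,\Theta(\Lambda)\,d\Lambda,
\]
\[
\Theta(\Lambda)=\int_{|\mu|<\Lambda/\sqrt2}e^{b(\Lambda-K)}\Bigl(1-\frac{2\mu^2}{\Lambda^2}\Bigr)^{2-\kappa}\frac\Lambda K\,\sigma(\lambda_1)\sigma(\lambda_2)\,\hat F_0(\mu)\,d\mu .
\]
We have $\Lambda-K\le|\mu|/2$ and $\Lambda/K\le\sqrt2$. Thus $\Theta$ is bounded, and by dominated convergence it tends to $2\pi F_0(0)=2\pi P(t_1,0)$ as $\Lambda\to\infty$. Therefore
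\begin{equation}\label{Mn}
M_n=\frac{(-1)^n}{n!}\,\frac{4\pi P(t_1,0)}{\Gamma(-\kappa)^2}\,\frac{\Gamma(2n+5-2\kappa)}{\pi^{2n+5-2\kappa}}\,\bigl(1+o(1)\bigr),
\end{equation}
which is of exact order $v_n$.

It remains to prove (\ref{hyp}) for the true series. Suppose it holds for $2\le l<n$. Apply the preceding estimates to $A$ truncated at degree $n-1$, which does not change $\cD$ or $\cN$ through order $n$. Since $|a_l|\le CV_l$ for $l<n$, eq.\ (\ref{conv}) gives $\sum_{l=1}^{n-1}|a_l|\,\varepsilon_{n-l}\le C\varepsilon_n$. Then (\ref{ND}) and (\ref{reduce}) yield
\begin{equation}\label{an}
2\cD_0\,a_n=\kappa^{-2}M_n+O(\varepsilon_n),\qquad\cD_0=\overline{(1-m^2)^3}>0 .
\end{equation}
By (\ref{eps}) and (\ref{Mn}),
\[
|a_n|\le C\,(1/R'+n^{-1/2})\,nV_{n-1},
\]
with $C$ independent of $n$ and $R'$. Choose $n_0$ with $Cn_0^{-1/2}\le\delta/2$. Then choose $R'$ so large that $C/R'\le\delta/2$ and that (\ref{hyp}) holds for $2\le l\le n_0$. The induction closes, so (\ref{an}) holds for all $n\ge2$. With $R'$ fixed, $\varepsilon_n=O(n^{-1/2}v_n)$. Formula (\ref{large}) follows from $x^{(n)}(q_{EA})=(-\beta^2)^nn!\,a_n$ and $\kappa^2\Gamma(-\kappa)^2=\Gamma(1-\kappa)^2$.
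\end{proof}

Once the temperature is known, the field is reached through a moment problem.

\begin{proof}[Proof of Theorem \ref{th2}]
Under the hypothesis of (a) the second system is regular too, and (\ref{thermo}) gives $\tilde T=T$. Thus $\tilde a=a$ near $t_1$. Define polynomials in the $u_j$, with coefficients depending on $t$, by
\[
f^{[0]}=u_1^2,\qquad f^{[n+1]}=(\partial_t+L_0+a(t)L_1)f^{[n]},
\]
where $\partial_t$ acts on the coefficients. Just below $t_1$ they are the same for both systems, and in both $\av{f^{[n]}}=d^n(T^2t)/dt^n$.

Give $u_j$ the weight $j$. Both $L_0$ and $L_1$ raise the weight by $2$. So $f^{[n]}$ is $(L_0+aL_1)^nu_1^2$, of weight $2n+2$, plus terms of smaller even weight. In the variables $\hat u_j=(-1)^{j-1}u_j$, the operator $L_0$ keeps its form while $L_1$ changes sign. Both then have nonnegative coefficients. Hence $(L_0+aL_1)^nu_1^2$ is a polynomial in the $\hat u_j$ with nonnegative coefficients, and it contains $L_0^nu_1^2=\hat u_{n+1}^2$.

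At $t=t_1$, each $\hat u_j$ is a polynomial in $m$ of degree and parity $j$, with the positive leading coefficient $(j-1)!$. No cancellation can therefore occur at top degree, and $f^{[n]}$ becomes an even polynomial in $m$ of degree exactly $2n+2$. By induction, all even moments of $m$ agree in the two systems. Since $|m|\le1$, these moments determine the law of $|m|$. This proves (a).

For (b), the difference $D=P-\tilde P$ vanishes at $t_1$ and solves $\dot D=\frac12D''+g$ with $g=-a(u'D)'$. We use the classical backward uniqueness argument \cite{LM,BT}, with norms in $L^2(\mathbb R)$. The required regularity follows from (\ref{bridge}). Suppose that $D\ne0$ at some time in $(0,t_1)$. As long as $D\ne0$, the quotient $E=\|D'\|^2/\|D\|^2$ satisfies
\[
\|D\|^2\dot E=-\|D''+ED\|^2-2(D''+ED,g)\le\|g\|^2\le C(1+E)\|D\|^2 .
\]
So $E$ stays bounded, and the derivative of $\log\|D\|$ is bounded below. Then $D$ cannot reach zero, a contradiction. Thus $P=\tilde P$ on $(0,t_1]$, and letting $t\to0$ gives $\nu=\tilde\nu$.
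\end{proof}

To pass from an arbitrary arc to the breakpoint we need an auxiliary fact. Its proof uses Angenent's device of putting a parameter into the time variable \cite{Ang}.

\begin{lemma}\label{ana}
For any system, $a$ is real analytic in the interior of the support of $da$.
\end{lemma}

\begin{proof}
Let $I=[t_-,t_+]$ be an interval of small length $\ell$, centered at an interior point $t_*$, and put $\vartheta=(t-t_-)(t_+-t)/\ell$. For real $|\lambda|<\frac12$, evaluate $m=u'$ and $P$ at time $t+\lambda\vartheta(t)$. By (\ref{ratio}), the resulting functions solve
\[
\dot m=-\tfrac12(1+\lambda\dot\vartheta)\bigl(m''+\alpha\,(m^2)'\bigr),\qquad
\dot P=(1+\lambda\dot\vartheta)\bigl(\tfrac12P''-\alpha\,(mP)'\bigr),\qquad
\alpha=\frac{\int Pm''^2}{2\int Pm'^3}.
\]
The data $m(t_+)$ and $P(t_-)$ do not depend on $\lambda$.

Write these equations in Duhamel form, for continuous paths on $I$ with values in complex $BUC^2\times L^1$. Here $BUC^2$ consists of the functions that are bounded and uniformly continuous together with two derivatives. For complex $|\lambda|<\frac12$, the heat kernel between times $t<t'$ has a complex variance $\varsigma$ with $|\varsigma/(t'-t)-1|<\frac12$. It is holomorphic in $\lambda$, with $\|g_\varsigma\|_1\le C$ and $\|g'_\varsigma\|_1\le C(t'-t)^{-1/2}$.

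On a small fixed ball around the constant path $(m,P)(t_*)$, the denominator of $\alpha$ stays away from zero. Put the outer derivative of each nonlinear term on the kernel. These terms then have size and Lipschitz constant $O(\sqrt\ell)$. The free terms tend to the center of the ball as $\ell\to0$, uniformly in $\lambda$. For small $\ell$ we thus have a contraction, whose fixed point is holomorphic in $\lambda$. For real $\lambda$ the true solution lies in the ball, by continuity, so it is the fixed point. Hence $a(t_*+\lambda\ell/4)=\alpha(t_*)$ is analytic in $\lambda$.
\end{proof}

The remaining proofs use the following results of the preprints \cite{Lop0,LopH}, valid at every point of the spin glass phase. Theorems \ref{th1} and \ref{th2} do not depend on them, and Theorem \ref{th3} uses only (L1).
\begin{itemize}
\item[(L1)] The support of $da$ is $[t_0,t_1]$, and $x_1<1$. If $H>0$, then $\dot a>0$ on this interval, up to both ends. If $H=0$, then $t_0=0$, $a(0)=0$ and $x_1<2-\sqrt2$. See \cite[Theorem 1.1]{LopH} and \cite[Theorems 1.1, 1.2]{Lop0}.
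\item[(L2)] Inside an interval where $a$ is a positive constant, $Q\le t\dot Q$ and $\ddot Q=0$ together imply $\dddot Q>0$. See \cite[Theorem 2.3]{LopH} and \cite[Proposition 5.1]{Lop0}.
\item[(L3)] If $H=0$ and $0<t<t_1$, then $U=au-\log P$ has $U''>0$ and $U'''\le0$ for $y\ge0$. See \cite[Proposition 4.1]{Lop0}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{th3}]
In (a), Theorem \ref{th2}(a) shows that the two systems share $T$, $t_1$, $\kappa=x_1$ and $P(t_1,\cdot)$. We read the field from the tail of $P(t_1,y)$. In either system write
\[
u(t,y)=y-\log2+\frac12\int_t^{t_1}a+\varpi(t,y).
\]
Then $\dot\varpi+\frac12\varpi''+a\varpi'=-\frac12a\varpi'^2$ and $\varpi(t_1,y)=\log(1+e^{-2y})$. Since $|\varpi'|\le Ce^{-2y}$, Duhamel's formula gives, uniformly in $t$ and in real $y$,
\begin{equation}\label{varpi}
0<\varpi\le Ce^{-2y},\qquad\varpi=c_1(t)e^{-2y}+O(e^{-4y}),
\end{equation}
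with $c_1$ continuous and positive.

The function $u-\varpi$ also solves the differential equation (\ref{equ}), and its diffusion $Y$ is Brownian motion with drift $a$. Take the ratio of the two Girsanov weights, and put $\Delta=\int_0^{t_1}a$. We find
\begin{equation}\label{tail}
(1+e^{-2y})^{-\kappa}P(t_1,y)=\E\bigl[g_{t_1}(y-h-\Delta)\,K_h(y)\bigr],
\end{equation}
where $K_h(y)\in(0,1)$ is the mean of $\exp\{-\int_{[0,t_1)}\varpi(t,Y_t)\,da(t)\}$ given $Y_0=h$ and $Y_{t_1}=y$. Under this conditioning, $Y_t-yt/t_1$ is a Gaussian process whose law does not depend on $y$. Neither $da$ nor $d\tilde a$ has an atom at $0$: in a nonzero field $t_0>0$, and in zero field (L1) applies. Hence, in both systems, $K_h(y)\to1$ as $y\to\infty$ for each $h$.

Let $h_*=\beta H$, divide (\ref{tail}) by $g_{t_1}(y-h_*-\Delta)$, and let $y\to\infty$. In the first system the limit is $1$ if $H=0$, and $\frac12$ if $H>0$. In the second, Fatou's lemma forces $\tilde h\le\tilde h_*:=h_*+\Delta-\tilde\Delta$ almost surely. By dominated convergence the limit is then the probability that $\tilde h=\tilde h_*$. Recall that $\tilde h$ is symmetric. If $H=0$ we conclude that $\tilde h=0$, and we are done. If $H>0$ we conclude that $|\tilde h|=\tilde h_*>0$ almost surely. So the second field is uniform as well, and
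\begin{equation}\label{first}
h_*+\Delta=\tilde h_*+\tilde\Delta .
\end{equation}

We go to the next order, with $\tau=2y/t_1$. By (\ref{varpi}), $1-K_{-h_*}=O(e^{-t_0\tau})$ and
\[
1-K_{h_*}=\int_{[t_0,t_1)}c_2(t)\,e^{-t\tau}da(t)+O(e^{-2t_0\tau}),
\]
with $c_2$ continuous and positive. Put $t_*=\min(h_*,t_0)$. Then
\[
\frac{2(1+e^{-2y})^{-\kappa}P(t_1,y)}{g_{t_1}(y-h_*-\Delta)}-1=\int e^{-t\tau}\,\Sigma(dt)+O(e^{-(t_*+t_0)\tau}),\qquad
\Sigma=e^{2h_*\Delta/t_1}\delta_{h_*}-c_2\mathbf 1_{[t_0,t_1)}\,da .
\]
By (L1), the smallest point of the support of $\Sigma$ is $t_*$, even when $h_*=t_0$. For a compactly supported signed measure, $\limsup\tau^{-1}\log|\int e^{-t\tau}\Sigma(dt)|$ equals minus this smallest point (Phragm\'en-Lindel\"of and Paley-Wiener). The left side of the display is common to the two systems. Therefore
\begin{equation}\label{second}
\min(h_*,t_0)=\min(\tilde h_*,\tilde t_0).
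\end{equation}
By (L1) and Lemma \ref{ana}, $a=\tilde a$ above $\max(t_0,\tilde t_0)$. If $t_0<\tilde t_0$, then $\Delta>\tilde\Delta$, so $h_*<\tilde h_*$ by (\ref{first}). This contradicts (\ref{second}). The reverse inequality is excluded in the same way. Hence $a=\tilde a$ and $h_*=\tilde h_*$, which proves (a).

For (b), suppose that the zeros accumulate inside the common interval. By (L1) and Lemma \ref{ana}, $x=c\tilde x$ on all of it. If $q_{EA}<\tilde q_{EA}$, then $\tilde x$ is analytic at $q_{EA}$, so the Taylor series of $x$ converges there, against Theorem \ref{th1}. By symmetry $q_{EA}=\tilde q_{EA}$. By (\ref{large}), the ratio of the $n$th derivatives at this point is asymptotic to a positive constant times $(\tilde T/T)^{2n}n^{2(\tilde x_1-x_1)}$. The ratio equals $c$, so $\tilde T=T$ and $\tilde x_1=x_1$. Thus $c=1$, and (a) gives $\tilde H=H$, a contradiction.
\end{proof}

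Finally we show that regularity survives a small change of the field distribution.

\begin{proof}[Proof of the Proposition]
We need two strict inequalities for the uniform system. The first is $\cV(t)>\cV(t_1)$ for $t>t_1$, and it follows from the gap argument of \cite{LopH}. Suppose that $t_2>t_1$ were another global minimum. Then $Q-t\dot Q\ge0$ at $t_1$ and at $t_2$, while $\int_{t_1}^{t_2}(Q-t\dot Q)t^{-2}dt=0$. So $Q-t\dot Q$ has a nonpositive interior minimum. There $\ddot Q=0$ and $\dddot Q\le0$, contrary to (L2).

The second is that, at $t=t_1$ and with $\kappa=x_1$,
\[
J:=\av{(L_0+\kappa L_1)^3u_1^2}=\av{u_4^2-12\kappa u_2u_3^2+6\kappa^2u_2^4}>0 .
\]
Differentiating (\ref{ratio}) gives $J=2\dot a(t_1-)\av{u_2^3}$, so for $H>0$ this is (L1).

For $H=0$ let $I_p=\int\rho_0\sech^py\,dy$. By (L3), in the limit $t\uparrow t_1$, the function $\rho_0''/\rho_0=U'^2-U''$ is nondecreasing in $|y|$. Hence
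\[
I_p^{-1}\int\rho_0''\sech^py\,dy=p^2-p(p+1)I_{p+2}/I_p
\]
is nonincreasing in $p$. Take $p=4-\kappa$. Eq.\ (\ref{ratio}) reads $I_{p+2}/I_p=2/(2+\kappa)$, and comparing $p$ with $p+2$ gives
\[
\frac{I_{p+4}}{I_{p+2}}\ge\frac{2(5-\kappa)(8+\kappa)}{(2+\kappa)(6-\kappa)(7-\kappa)} .
\]
Since $J=16I_p-48(1+\kappa)I_{p+2}+6(6+8\kappa+\kappa^2)I_{p+4}$, we obtain
\[
\frac{J}{I_{p+2}}\ge\frac{4(1-\kappa)(48-14\kappa-56\kappa^2+13\kappa^3)}{(2+\kappa)(6-\kappa)(7-\kappa)} .
\]
This is positive for $\kappa<2-\sqrt2$.

Now let $\nu_n\to\delta_H$ weakly. After subtraction of $\E\log\cosh h$, the functional (\ref{func}) is jointly continuous in $(a,\nu)$. By compactness and uniqueness the minimizers converge in $L^1$. All polynomial averages then converge uniformly in $t$, and so does $\cV$. By the first strict inequality, the tops of the supports tend to $t_1$.

Suppose that, for infinitely many $n$, the support contains no interval ending at its top. Then it has a gap whose right end is within $1/n$ of the top. Both ends of this gap tend to $t_1$, because the limiting support is $[t_0,t_1]$. At the two ends $\dot Q_n\le T^2$, while the mean of $\dot Q_n$ over the gap is $T^2$. So $\dot Q_n$ has an interior maximum, where $\ddot Q_n=0$ and $\dddot Q_n\le0$. The first relation is (\ref{ratio}) at that point, so the constant value of the minimizer on the gap tends to $x_1$. The second then gives $J\le0$, a contradiction.

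Thus, for large $n$, the support contains an interval ending at its top. By (\ref{ratio}) the breakpoints tend to $x_1<1$, and the system is regular.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AT} J.~R.~L. de Almeida and D.~J. Thouless, J. Phys. A {\bf 11}, (1978) 983.

\bibitem{Parisi} G. Parisi, J. Phys. A {\bf 13}, (1980) L115.

\bibitem{MPV} M. M\'ezard, G. Parisi and M.~A. Virasoro, \emph{Spin glass theory and beyond}, World Scientific (Singapore 1987).

\bibitem{PAT} G. Parisi and G. Toulouse, J. Physique Lett. {\bf 41}, (1980) L361.

\bibitem{VTG} J. Vannimenus, G. Toulouse and G. Parisi, J. Physique {\bf 42}, (1981) 565.

\bibitem{Nieu} Th.~M. Nieuwenhuizen, Phys. Rev. Lett. {\bf 74}, (1995) 4289.

\bibitem{CRT} A. Crisanti, T. Rizzo and T. Temesv\'ari, \emph{On the Parisi-Toulouse hypothesis for the spin glass phase in mean-field theory}, arXiv:cond-mat/0302538.

\bibitem{Pei} Y.~R. Pei, \emph{Upper deviations of the Sherrington-Kirkpatrick free energy: the fifth-order law and the onset of constrained Parisi measures}, arXiv:2610.06480.

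\bibitem{AC1} A. Auffinger and W.-K. Chen, Commun. Math. Phys. {\bf 335}, (2015) 1429.

\bibitem{AC2} A. Auffinger and W.-K. Chen, Probab. Theory Relat. Fields {\bf 161}, (2015) 817.

\bibitem{Lop0} P. Lopatto, \emph{Full replica symmetry breaking in the Sherrington-Kirkpatrick model}, arXiv:2607.11756 (version dated October 6, 2026).

\bibitem{LopH} P. Lopatto, \emph{Parisi measure of the Sherrington-Kirkpatrick model with external field}, arXiv:2610.00127.

\bibitem{AL} P.~M. Aronow and P. Lopatto, \emph{Overlap structure of mixed even $p$-spin models}, arXiv:2609.17442.

\bibitem{Sommers} H.-J. Sommers, J. Physique Lett. {\bf 46}, (1985) L779.

\bibitem{CR} A. Crisanti and T. Rizzo, Phys. Rev. E {\bf 65}, (2002) 046137.

\bibitem{SD} H.-J. Sommers and W. Dupont, J. Phys. C {\bf 17}, (1984) 5785.

\bibitem{Tal} M. Talagrand, Ann. of Math. {\bf 163}, (2006) 221.

\bibitem{Ton} F.~L. Toninelli, Europhys. Lett. {\bf 60}, (2002) 764.

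\bibitem{LopAT} P. Lopatto, \emph{Replica symmetry up to the de Almeida-Thouless line in the Sherrington-Kirkpatrick model}, arXiv:2604.11921.

\bibitem{JT} A. Jagannath and I. Tobasco, Probab. Theory Relat. Fields {\bf 167}, (2017) 615.

\bibitem{LM} J.-L. Lions and B. Malgrange, Math. Scand. {\bf 8}, (1960) 277.

\bibitem{BT} C. Bardos and L. Tartar, Arch. Rational Mech. Anal. {\bf 50}, (1973) 10.

\bibitem{Ang} S.~B. Angenent, Proc. Roy. Soc. Edinburgh A {\bf 115}, (1990) 91.

\end{thebibliography}
\end{document}
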